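\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pa}{\mathsf{parents}}
\newcommand{\anc}{\mathsf{ancestors}}
\newcommand{\G}{\mathcal{G}}

\title{Reconstructing spacetime games with causal recall\\ from their strategic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show how much of a spacetime game can be recovered from its reduced strategic form, the table that lists the complete history produced by each profile of strategies. We consider finite games with causal recall, a relativistic version of perfect recall that holds in all spacetime games with perfect information and in all alternating games with unique causal bridges. A two-player table comes from such a game if and only if every outcome fills a rectangle and the strategies of each player satisfy a sheaf-like gluing axiom. Neither condition mentions time, yet together they force a causal structure to exist. For three players they do not. For any number of players, we identify exactly what the table retains of a game with causal recall. In particular, among games with perfect information in which every node offers a choice, edges join different players, and no two nodes of one player have the same past, the table determines the causal order up to isomorphism. The same holds among alternating games with unique causal bridges, under corresponding non-degeneracy assumptions.
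\end{abstract}

\section{Introduction}

An experiment can be described by saying where its decisions are taken and which of them can influence which. It can also be described by a table that gives the result for every plan of the observers and every disposition of nature. The first description is causal, and the second is counterfactual.

Fourny's spacetime games \cite{Fourny2020,Fourny2024} lead from the first description to the second. Settings and outcomes are decisions placed on a directed acyclic graph, and Kuhn's construction \cite{Kuhn1953} flattens this graph into a strategic form. In \cite{Fourny2024}, these games are related to the causal contextuality scenarios of Abramsky, Barbosa and Searle \cite{Abramsky2024}, and the strategic form is used to argue that the pure strategies of nature form a sheaf.

In this paper, we ask whether the flattening can be undone. Suppose that only the table is given, with meaningless names for its strategies and entries, so that all one sees is which entries are equal. \emph{Does the sheaf property force the table to come from a spacetime game? If the table does come from a game, can the light cones be read from it?}

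Questions of this kind have been answered for game trees with perfect information \cite{Gurvich1982} or perfect recall \cite{Battigalli2020}. Those answers do not cover even the Bell experiment. There, nature picks two outcomes at spacelike separation, so that its extensive form lacks perfect recall. We use a weaker condition, \emph{causal recall}, which concerns only a player's own decisions in her past light cone. All games are finite, have no chance moves, and offer at least two actions at every node. Distinct complete histories count as distinct entries of the table. Our results are as follows.

\begin{itemize}
\item A two-player table is the reduced strategic form of a spacetime game with causal recall if and only if it is rectangular and has the gluing property (Theorem~\ref{thm-main}). The game is built explicitly from the table.
\item For any number of players, two games with causal recall have the same table if and only if they have the same coalesced form. This form merges the decisions of a player that are reached against the same opposing strategies (Theorem~\ref{thm-coalesced}).
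\item Within a class that contains all games with perfect information, the table determines which merged decisions of one player precede which merged decisions of another (Theorem~\ref{thm-cones}). If edges join different players and no two information sets of one player have the same contingency condition, it determines the whole causal order (Corollary~\ref{cor-order}).
\end{itemize}

We then examine where the order comes from. For two players, rectangularity and the smallest instance of gluing, for one player only, already force a sequential structure (Theorem~\ref{thm-sequential}). For three players, rectangularity and full gluing allow a table in which nobody moves first (Theorem~\ref{thm-three}).

\section{Background}

\subsection{Spacetime games}

A spacetime game \cite{Fourny2024} is a finite directed acyclic graph whose nodes are partitioned into information sets. An information set $x$ has an owner and a finite set of actions $\chi(x)$. Every edge is labeled with an action available at its source. The \emph{causal bridge} of a node is the set of pairs $(y,o)$ such that the node has an incoming edge labeled $o$ from a node of the information set $y$. Payoffs play no role here.

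An \emph{assignment} is a partial function that gives actions to information sets, and we identify it with its graph. Two assignments are \emph{consistent} if they agree wherever both are defined. An assignment \emph{activates} $x$ if it contains the causal bridge of some node of $x$. As in \cite{Fourny2024}, this node need not be unique.

\begin{definition}[Histories and pasts]
A history is an assignment obtained from the empty one by repeatedly giving an action to an activated information set that has none yet. It is complete if it assigns every information set that it activates. A past of $x$ is a history that activates $x$ and is minimal under inclusion with this property.
\end{definition}

We build histories step by step, as in \cite{Abramsky2024}. This agrees with the fixed-point definition in \cite{Fourny2024} whenever the dependencies between information sets are acyclic. We assume that every information set has a past and at least two actions. An information set with a single action carries no choice, and can be removed by substituting its bridges into the bridges that mention it.

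A past of $x$ does not assign $x$, and a history that assigns $x$ contains a past of $x$. The union of consistent histories is a history. Hence a total assignment $s$ contains exactly one complete history $z(s)$, namely the union of all the histories that it contains. We say that $s$ \emph{reaches} $x$ if $x\in\dom z(s)$. This happens exactly when $s$ contains a past of $x$.

\subsection{The reduced strategic form}

\begin{definition}[Table]
A table is a surjection $g:\prod_i S_i\to Z$, where $S_i$ is a finite non-empty set of strategies for each player $i$, and $Z$ is a set of outcomes. It is \emph{reduced} if any two strategies of the same player give different outcomes against some profile of the others. It is \emph{rectangular} if every fiber $g^{-1}(z)$ is a product of subsets of the $S_i$. An isomorphism of tables consists of bijections of the sets $S_i$ and of $Z$ that commute with the tables.
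\end{definition}

A pure strategy in a spacetime game gives an action to each information set of its player. The map $s\mapsto z(s)$ is then a table whose outcomes are the complete histories. Identifying the strategies that give the same outcome against every opposing profile yields the \emph{reduced strategic form}. If distinct complete histories have distinct payoff vectors, it can be read from the payoff matrix.

When a player $i$ is fixed, we write $S_{-i}=\prod_{j\neq i}S_j$ and denote a profile by $(a,b)$, with $a\in S_i$ and $b\in S_{-i}$. In a game, we identify a set of reduced strategies with the set of pure strategies that represent them.

\section{Results}

We first define the class of games and the property of tables that will be matched. We then extract decisions from a table, prove the characterization, and determine what the table retains of a game.

\subsection{Spacetime games with causal recall}

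\subsubsection{Definition}

The \emph{own part} of a past of $x$ is its restriction to the information sets of the owner of $x$. The rest is its \emph{foreign part}.

\begin{definition}[Causal recall]
A spacetime game has causal recall if, whenever two pasts of the same information set have consistent own parts, these own parts are equal.
\end{definition}

In other words, a player who knows her strategy can tell which of her decisions lie in her causal past. She need not know which decisions she is asked to make elsewhere.

A game tree is a spacetime game in which the bridge of a node is the whole path to it. Perfect recall says that all pasts of an information set have the same own part, so it implies causal recall. The games that describe quantum experiments in \cite{Fourny2024} provide a second family of examples.

\begin{definition}[Conjunctive game]
A spacetime game is conjunctive if there is an acyclic parent relation on its information sets, together with a non-empty set $\sigma(y,x)\subseteq\chi(y)$ for each $y\in\pa(x)$, such that the bridges of $x$ are exactly the assignments on $\pa(x)$ with values in these sets. It is \emph{proper} if $\sigma(y,x)\neq\chi(y)$ always holds. Its \emph{causal order} is the transitive closure of the parent relation.
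\end{definition}

Every spacetime game with perfect information is a proper conjunctive game, in which the sets $\sigma(y,x)$ are singletons. In an alternating game \cite{Fourny2024}, the observer Bob picks a context at each of his nodes, and the nature player Alfred picks an outcome for each measurement in that context. Such a game has unique causal bridges when all nodes of a measurement $x$ have the same parent $t$. It is then conjunctive, with $\sigma(t,x)$ the set of contexts at $t$ that contain $x$.

In a conjunctive game, the \emph{contingency condition} $\kappa_x$ of $x$ maps each $y\in\anc(x)$ to
\[
\kappa_x(y)=\bigcap\{\sigma(y,y') \mid y'\in\anc(x)\cup\{x\},\ y\in\pa(y')\}.
\]
The pasts of $x$ are the assignments on $\anc(x)$ with values in these sets. They all have the same domain, so every conjunctive game has causal recall.

\subsubsection{Notations}

Fix a game with causal recall, a pure strategy $a$ of a player, and an information set $x$ of that player. We write
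\[
D_a(x)=\{b \mid (a,b)\text{ reaches }x\}.
\]
If $D_a(x)\neq\emptyset$, causal recall says that $a$ contains exactly one own part of a past of $x$. We denote it by $\tau_a(x)$. Then $D_a(x)$ consists of the $b$ that contain the foreign part of a past whose own part is $\tau_a(x)$. Whenever $D_a(x)\neq\emptyset$, we therefore have:
\begin{enumerate}
\item[(R1)] If $\tau_a(x)\subseteq a'$, then $\tau_{a'}(x)=\tau_a(x)$ and $D_{a'}(x)=D_a(x)$.
\item[(R2)] If $y\in\dom\tau_a(x)$, then $D_a(y)\supseteq D_a(x)$ and $\tau_a(y)\subsetneq\tau_a(x)$.
\end{enumerate}
Property (R2) holds because a past of $x$ that assigns $y$ contains a past of $y$.

For a non-empty set $\Delta\subseteq S_{-i}$, we write $a[\Delta]$ for the restriction of $a$ to $\{x\mid \Delta\subseteq D_a(x)\}$. This is the part of $a$ that is played against every member of $\Delta$. By (R2), it contains $\tau_a(x)$ for each $x$ in its domain.

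\subsection{The gluing property}

In a bare table there are no measurements to which a strategy could be restricted. We replace restrictions with equivalence relations.

\begin{definition}[Gluing property]
Let $g$ be a table and $i$ a player. For $b\in S_{-i}$, write $a\sim_b a'$ if $g(a,b)=g(a',b)$. For a non-empty $\Delta\subseteq S_{-i}$, let $\sim_\Delta$ be the equivalence relation generated by the $\sim_b$ with $b\in\Delta$, and let $[a]_\Delta$ be the class of $a$.

The table has the gluing property if, for every player and every family of pairs $(\Delta_k,a_k)$,
\[
\bigl(\forall k,l,\ a_k\sim_{\Delta_k\cup\Delta_l}a_l\bigr)\implies\exists a,\ \forall k,\ a\sim_{\Delta_k}a_k .
\]
\end{definition}

The class $[a]_\Delta$ is the information about $a$ that can be read from the outcome no matter which member of $\Delta$ is played. The class grows with $\Delta$. The union $\Delta_k\cup\Delta_l$ thus plays the role of the overlap of two contexts, and the gluing property is the existence half of the sheaf condition \cite{Abramsky2011}. In a game, these classes are indeed restrictions of strategies.

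\begin{lemma}
\label{lem-classes}
In a game with causal recall, the following are equivalent: (i) $a\sim_\Delta a'$; (ii) $a[\Delta]\subseteq a'$; (iii) $a[\Delta]=a'[\Delta]$.
\end{lemma}

\begin{proof}
Clearly (iii) implies (ii). Assume (ii). If $x\in\dom a[\Delta]$, then $\tau_a(x)\subseteq a'$, so $x\in\dom a'[\Delta]$ by (R1). Conversely, let $x\in\dom a'[\Delta]$. By (R2) and induction on the size of $\tau_{a'}(x)$, the domain of $\tau_{a'}(x)$ lies in $\dom a[\Delta]$, where $a$ and $a'$ agree. Thus $\tau_{a'}(x)\subseteq a$, and $x\in\dom a[\Delta]$ by (R1). This proves (iii).

If $a\sim_b a'$ with $b\in\Delta$, then $a[\Delta]\subseteq z(a,b)=z(a',b)$, which gives (ii) and hence (iii). Since (iii) is an equivalence relation, (i) implies (iii).

Finally, assume (iii), and turn $a$ into $a'$ by changing one information set at a time. Every intermediate strategy $c$ contains $a[\Delta]$, so $c[\Delta]=a[\Delta]$. The information set about to be changed is outside $\dom c[\Delta]$. There is thus a $b\in\Delta$ such that $(c,b)$ does not reach it, and the change preserves the outcome against $b$. This proves (i).
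\end{proof}

\begin{lemma}
\label{lem-necessary}
The reduced strategic form of a game with causal recall is rectangular and has the gluing property.
\end{lemma}

\begin{proof}
The profiles with outcome $z$ are those that contain $z$, and they form a product.

Let the pairs $(\Delta_k,a_k)$ satisfy the hypothesis of the gluing property. By Lemma~\ref{lem-classes}, any strategy that contains all the $a_k[\Delta_k]$ is a gluing. It remains to show that these assignments are pairwise consistent.

Suppose that $a_k[\Delta_k]$ and $a_l[\Delta_l]$ disagree at $x$, and choose $x$ with $\tau_{a_k}(x)$ of least size. By (R2) and this choice, $\tau_{a_k}(x)$ and $\tau_{a_l}(x)$ are consistent. They are therefore equal, and (R1) gives
\[
D_{a_k}(x)=D_{a_l}(x)\supseteq\Delta_k\cup\Delta_l .
\]
Thus $x$ is in the domain of $a_k[\Delta_k\cup\Delta_l]$. This assignment is contained in $a_l$ by Lemma~\ref{lem-classes}, which is a contradiction.
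\end{proof}

\subsection{The moves of a table}

In this subsection, $g$ is a reduced rectangular table with the gluing property and any number of players. No game is given.

\begin{definition}[Move]
For a player $i$ and a non-empty $\Delta\subseteq S_{-i}$, put
\[
[a]^+_\Delta=\bigcap_{\Delta'\supsetneq\Delta}[a]_{\Delta'},
\]
where the empty intersection is $S_i$. A move of $i$ is a pair $m=(\Delta_m,U_m)$ such that $U_m$ is of the form $[a]^+_{\Delta_m}$ and contains at least two classes of $\sim_{\Delta_m}$. These classes are the actions of $m$.
\end{definition}

A move is thus a distinction between strategies that is revealed throughout $\Delta_m$ and throughout no larger set. It will be played exactly by the profiles in $U_m\times\Delta_m$.

A strategy $a\in S_i$ defines an assignment $\hat a$ on the moves $m$ of $i$ with $a\in U_m$, by $\hat a(m)=[a]_{\Delta_m}$. For a move $m$ and $a\in U_m$, let $\tau(m)$ be the restriction of $\hat a$ to the moves $m'$ with $\Delta_{m'}\supsetneq\Delta_m$. It does not depend on $a$, because all members of $U_m$ have the same class for every $\Delta'\supsetneq\Delta_m$.

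An assignment $q$ on moves of $i$ is \emph{closed} if $\tau(m)\subseteq q$ for all $m\in\dom q$. The assignments $\hat a$ and $\tau(m)$ are closed. We write $\langle q\rangle=\{a\mid q\subseteq\hat a\}$.

\begin{lemma}[Strategies as assignments]
\label{lem-moves}
For each player, the following hold.
\begin{enumerate}
\item[(a)] Let $\mathcal{U}$ be a family of non-empty subsets of $S_{-i}$ that is closed under supersets. If $\hat a$ and $\hat a'$ are consistent on the moves $m$ with $\Delta_m\in\mathcal{U}$, then $a\sim_\Delta a'$ for all $\Delta\in\mathcal{U}$. In particular, $\langle\tau(m)\rangle=U_m$ and $\langle\hat a\rangle=\{a\}$.
\item[(b)] Every total assignment $f$ on the player's moves contains $\hat a$ for exactly one strategy $a$.
\item[(c)] If $\hat a\subseteq f$, then every closed $q\subseteq f$ is contained in $\hat a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use downward induction on $\Delta\in\mathcal{U}$. By induction, $[a]^+_\Delta$ and $[a']^+_\Delta$ are the same set $U$. Either $U$ is a single class of $\sim_\Delta$, or $(\Delta,U)$ is a move on which $\hat a$ and $\hat a'$ agree. In both cases $a\sim_\Delta a'$. The two consequences follow by taking for $\mathcal{U}$ the strict supersets of $\Delta_m$, and then all non-empty sets, since $g$ is reduced.

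(b) By downward induction, we choose a class $K_\Delta$ of each $\sim_\Delta$ such that $K_\Delta\subseteq K_{\Delta'}$ whenever $\Delta\subseteq\Delta'$. Suppose that this is done for the strict supersets of $\Delta$. Any two of the chosen classes $K_{\Delta'}$ and $K_{\Delta''}$ lie in $K_{\Delta'\cup\Delta''}$. By the gluing property, $U=\bigcap_{\Delta'\supsetneq\Delta}K_{\Delta'}$ is non-empty, so it has the form $[a]^+_\Delta$. We put $K_\Delta=f(\Delta,U)$ if $(\Delta,U)$ is a move, and $K_\Delta=U$ otherwise.

One more application of the gluing property gives a strategy $a$ that lies in all the $K_\Delta$. By construction, $\hat a\subseteq f$. Uniqueness follows from (a), since $g$ is reduced.

(c) Let $m\in\dom q$. By downward induction on $\Delta_m$, we have $\tau(m)\subseteq\hat a$. Hence $a\in U_m$, and $\hat a(m)=f(m)=q(m)$.
\end{proof}

\begin{lemma}
\label{lem-maximal}
Let $m$ be a move and $a\in U_m$. If $[a]_\Delta\subseteq[a]_{\Delta_m}$, then $\Delta\subseteq\Delta_m$.
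\end{lemma}

\begin{proof}
Let $c\sim_{\Delta\cup\Delta_m}a$. Gluing $(\Delta,a)$ and $(\Delta_m,c)$ gives a strategy in $[a]_\Delta\cap[c]_{\Delta_m}$, so $c\sim_{\Delta_m}a$. Thus $[a]_{\Delta\cup\Delta_m}=[a]_{\Delta_m}$. If $\Delta\cup\Delta_m$ were larger than $\Delta_m$, then $U_m$ would be contained in this single class, and $m$ would not be a move.
\end{proof}

Given a profile $s$, we consider the assignment that gives the action $[s_i]_{\Delta_m}$ to every move $m$ of every player $i$ with $(s_i,s_{-i})\in U_m\times\Delta_m$.

\begin{lemma}[Outcomes as assignments]
\label{lem-outcomes}
This assignment depends only on $z=g(s)$, and we denote it by $\hat z$. In particular, each $U_m\times\Delta_m$ is a union of fibers of $g$. If a total assignment $f$ on all moves contains $\hat t_i$ for every player $i$, then $\hat z\subseteq f$ if and only if $g(t)=z$.
\end{lemma}

\begin{proof}
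Let $(a,b)\in U_m\times\Delta_m$ and $g(a',b')=g(a,b)$. Rectangularity gives $a'\in[a]_{\{b\}}=[a]_{\{b'\}}$. Hence $a'\sim_{\Delta_m}a$, so $a'$ belongs to $U_m$ and gives $m$ the same action as $a$. Moreover $[a]_{\{b'\}}\subseteq[a]_{\Delta_m}$, so $b'\in\Delta_m$ by Lemma~\ref{lem-maximal}. This proves the first statement, and it shows that $g(t)=z$ implies $\hat z\subseteq f$.

Conversely, assume that $\hat z\subseteq f$, where $z=g(s)$. The part of $\hat z$ that belongs to $i$ is closed, so it lies in $\hat t_i$ by Lemma~\ref{lem-moves}(c). Lemma~\ref{lem-moves}(a), applied to the sets that contain $s_{-i}$, gives $g(t_i,s_{-i})=z$. This holds for every $i$, so $g(t)=z$ by rectangularity.
\end{proof}

\subsection{The two-player characterization}

We now come to the answer to the first question.

\begin{theorem}
\label{thm-main}
A reduced two-player table is isomorphic to the reduced strategic form of a spacetime game with causal recall if and only if it is rectangular and has the gluing property. The game can then be chosen so that all pasts of an information set have the same own part.
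\end{theorem}

Necessity is Lemma~\ref{lem-necessary}. For sufficiency, the moves will be the information sets. The difficulty is that Alfred's moves have to wait for Bob's moves and conversely, and that a deadlock must be excluded.

\subsubsection{Admissible bridges}

\begin{definition}[Admissible bridge]
Let $m$ be a move of one player. An admissible bridge of $m$ is an assignment $\tau(m)\cup q$, where $q$ is a closed assignment of the other player with $\langle q\rangle\subseteq\Delta_m$.
\end{definition}

Admissible bridges define activation, histories and pasts in the same way as causal bridges do. Each player's part of a history is closed, because $\tau(m)$ belongs to every admissible bridge of $m$.

For a closed assignment $q$ of one player and a non-empty set $U$ of strategies of the other, let $q[U]$ be the restriction of $q$ to the moves $n$ with $\Delta_n\supseteq U$. It is again closed.

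\begin{lemma}[No deadlock]
\label{lem-deadlock}
If $\tau(m)\cup q$ is an admissible bridge of $m$, then $\tau(m)\cup q[U_m]$ is both an admissible bridge of $m$ and a history.
\end{lemma}

\begin{proof}
By symmetry, we may assume that $m$ belongs to Alfred.

We first show that $\langle q[U_m]\rangle\subseteq\Delta_m$. Let $b\in\langle q[U_m]\rangle$. The closed assignments $q$ and $\hat b[U_m]$ are consistent, because their common moves lie in the domain of $q[U_m]$. By Lemma~\ref{lem-moves}(b) and (c), their union is contained in $\hat b'$ for some strategy $b'$. We have $b'\in\langle q\rangle\subseteq\Delta_m$, and $b\sim_{U_m}b'$ by Lemma~\ref{lem-moves}(a). Now $U_m\times\Delta_m$ is a union of fibers of $g$. Therefore $\Delta_m$ is a union of classes of $\sim_a$ for each $a\in U_m$, and thus a union of classes of $\sim_{U_m}$. It follows that $b\in\Delta_m$.

We now show that $\tau(m)\cup q[U_m]$ is a history, by downward induction on $\Delta_m$. Let $m'\in\dom\tau(m)$. Then
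\[
\Delta_{m'}\supsetneq\Delta_m\supseteq\langle q\rangle,\qquad U_{m'}\supseteq U_m,\qquad\tau(m')\subseteq\tau(m).
\]
By induction, $\tau(m')\cup q[U_{m'}]$ is a history that activates $m'$. We extend it by the action that $\tau(m)$ gives to $m'$. The resulting history is contained in $\tau(m)\cup q[U_m]$. The union of these histories, over all $m'$, is a history in which Alfred's part is exactly $\tau(m)$ and Bob's part is contained in $q[U_m]$.

Every move $n\in\dom q[U_m]$ satisfies $\langle\tau(m)\rangle=U_m\subseteq\Delta_n$, so $\tau(n)\cup\tau(m)$ is an admissible bridge of $n$. The missing moves of $q[U_m]$ can therefore be added one at a time, in order of decreasing $|\Delta_n|$.
\end{proof}

\subsubsection{The game associated with a table}

\begin{definition}[Game associated with a table]
The nodes of $\G(g)$ are the pairs $(m,p)$ in which $m$ is a move and $p$ is a past of $m$ with respect to the admissible bridges. The nodes with the same $m$ form an information set, which has the owner and the actions of $m$. There is an edge from $(m',p')$ to $(m,p)$, labeled $p(m')$, whenever $p'\subseteq p$ and $m'\in\dom p$.
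\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $g$ be rectangular and have the gluing property.

The graph of $\G(g)$ is acyclic, because the past grows strictly along each edge. Every $m'\in\dom p$ has a past inside $p$, so the causal bridge of the node $(m,p)$ is $p$. A history contains an admissible bridge of $m$ exactly when it contains a past of $m$. By induction on their size, the histories of $\G(g)$ are therefore those defined by the admissible bridges, and the pasts agree as well.

Let $p$ be a past of $m$, and let $q$ be its foreign part. Since $p$ contains an admissible bridge of $m$ and $q$ is closed, $\tau(m)\cup q$ is an admissible bridge contained in $p$. By Lemma~\ref{lem-deadlock} and the minimality of $p$, we have $p=\tau(m)\cup q[U_m]$. Every past of $m$ thus has the own part $\tau(m)$.

It remains to compute the strategic form. Let $f$ be a profile of pure strategies of $\G(g)$. By Lemma~\ref{lem-moves}(b), it contains $\hat a\cup\hat b$ for a unique profile $(a,b)$ of the table, and every $(a,b)$ arises in this way. If $f$ reaches a move $m$ of Alfred, it contains an admissible bridge of $m$, and Lemma~\ref{lem-moves}(c) gives $(a,b)\in U_m\times\Delta_m$. Conversely, if $(a,b)\in U_m\times\Delta_m$, then $\tau(m)\cup\hat b$ is an admissible bridge contained in $f$, and $f$ reaches $m$ by Lemma~\ref{lem-deadlock}. In particular, $m$ has a past. The same holds for Bob's moves.

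The complete history of $f$ is therefore $\hat z$, where $z=g(a,b)$. The map $z\mapsto\hat z$ is injective by Lemma~\ref{lem-outcomes}, and $g$ is reduced. Hence the reduced strategic form of $\G(g)$ is isomorphic to $g$.
\end{proof}

\subsection{Recovering a game from its table}

We turn to the second question. The number of players is again arbitrary.

\subsubsection{The coalesced form}

In a game with causal recall, let $a[\Delta]^+$ be the restriction of $a$ to $\{y\mid D_a(y)\supsetneq\Delta\}$.

\begin{definition}[Coalesced form]
A \emph{compound decision} of a player is a pair $(\Delta,a[\Delta]^+)$ such that $\Delta=D_a(x)\neq\emptyset$ for one of her information sets $x$. Its actions are the assignments $a'[\Delta]$ with $a'\supseteq a[\Delta]^+$. A profile $(a',b)$ takes this decision, with the action $a'[\Delta]$, if $a'\supseteq a[\Delta]^+$ and $b\in\Delta$.

The coalesced form of the game consists of its compound decisions, their owners, their actions, and the set of assignments on them that are produced by profiles. An isomorphism of coalesced forms is a renaming of decisions and actions that preserves the owners and this set.
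\end{definition}

The coalesced form merges the decisions of a player that are reached against the same opposing profiles. It also lets the merged decision depend on all her decisions that are reached against a strictly larger set. It does not record the edges of the graph.

\begin{theorem}
\label{thm-coalesced}
The compound decisions of a game with causal recall, with their actions, are in bijection with the moves of its reduced strategic form. Two games with causal recall have isomorphic reduced strategic forms if and only if they have isomorphic coalesced forms.
\end{theorem}

\begin{proof}
We have $a[\Delta]^+=\bigcup_{\Delta'\supsetneq\Delta}a[\Delta']$. By Lemma~\ref{lem-classes}, $[a]_\Delta$ is the set of pure strategies that extend $a[\Delta]$, and $[a]^+_\Delta$ is the set of those that extend $a[\Delta]^+$. Since every information set has at least two actions, an assignment is determined by the set of its extensions. Thus $[a]^+_\Delta\neq[a]_\Delta$ exactly when $\Delta=D_a(x)$ for some $x$, and
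\[
(\Delta,a[\Delta]^+)\longmapsto(\Delta,[a]^+_\Delta)
\]
is the required bijection. It turns the assignment produced by a profile with outcome $z$ into $\hat z$.

The moves and the assignments $\hat z$ are defined from the table alone, so the table determines the coalesced form. Conversely, the coalesced form determines the map that sends a total assignment $f$ on the moves to the unique $\hat z\subseteq f$. By Lemmas~\ref{lem-moves}(b) and~\ref{lem-outcomes}, the reduction of this map is the table.
\end{proof}

\begin{remark}
\label{rem-polynomial}
The moves of such a table can be computed in time polynomial in its size. Indeed, if $a'$ differs from $a$ exactly at $x$, then $D_a(x)=\{b\mid g(a,b)\neq g(a',b)\}$. This leaves at most $|S_i|^2$ candidates for $\Delta_m$. For each of them, $[a]^+_\Delta$ is the intersection of the classes $[a]_{\Delta\cup\{b\}}$ with $b\notin\Delta$.
\end{remark}

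\subsubsection{Light cones}

Consider a proper conjunctive game. For an information set $x$, let $D(x)$ be the set of opposing profiles that satisfy the \emph{foreign part} of $\kappa_x$, that is, its restriction to the information sets of the other players. Then $D_a(x)$ is either $D(x)$ or empty. Since each $\kappa_x(y)$ is a non-empty proper subset of $\chi(y)$, the set $D(x)$ determines the foreign part of $\kappa_x$.

\begin{definition}[Clusters]
The clusters of a complete history $z$ are the classes of information sets in $\dom z$ that have the same owner and the same foreign part of their contingency condition. For clusters $E$ and $F$ of different players, $E$ \emph{precedes} $F$ if some member of $E$ is an ancestor of some (equivalently, of every) member of $F$.
\end{definition}

By Theorem~\ref{thm-coalesced}, the clusters of $z$ correspond bijectively to the moves in $\dom\hat z$. The cluster of $x$ corresponds to the move $m$ of the same owner with $\Delta_m=D(x)$. Precedence turns out to be a counterfactual property of these moves: some other action at the first would have prevented the second.

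\begin{theorem}
\label{thm-cones}
In a proper conjunctive game, let $E$ and $F$ be clusters of the same complete history that belong to different players $j$ and $i$. Let $m$ and $n$ be the corresponding moves. Then $E$ precedes $F$ if and only if some action of $m$ is disjoint from the projection of $\Delta_n$ to $S_j$.

Consequently, an isomorphism between the reduced strategic forms of two proper conjunctive games matches the clusters of corresponding outcomes, and preserves their owners and the precedence between clusters of different players.
\end{theorem}

\begin{proof}
Let $s$ be a profile that produces the complete history. Put $a=s_j$ and $\Delta=\Delta_m$, and pick $x\in F$. The projection $W$ of $\Delta_n=D(x)$ consists of the strategies $c$ of $j$ such that $c(y)\in\kappa_x(y)$ for all ancestors $y$ of $x$ owned by $j$. In particular, $a\in W$.

Suppose that $y\in E$ is an ancestor of $x$. Change $a$ at $y$ to an action outside $\kappa_x(y)$, and call the result $c$. Since $D_a(y)=\Delta$, the strategy $c$ still contains $a[\Delta]^+$, so $c\in U_m$. By (R1), $D_c(y)=\Delta$. By Lemma~\ref{lem-classes}, all members of the action $[c]_\Delta$ agree with $c$ at $y$. This action is therefore disjoint from $W$.

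Suppose now that $E$ contains no ancestor of $x$, and let $c\in U_m$. Let $c'$ agree with $c$ on $\dom c[\Delta]$ and with $a$ elsewhere, so that $c'\in[c]_\Delta$. Consider an ancestor $y$ of $x$ that lies in $\dom c[\Delta]$. We have $D(y)\supseteq\Delta$. The inclusion is strict, because $s$ reaches $y$ and $y\notin E$. Hence $y\in\dom a[\Delta]^+$ and $c(y)=a(y)$. Thus $c'$ agrees with $a$ on all ancestors of $x$ owned by $j$, and $c'\in W$. Every action of $m$ therefore meets $W$.

The last statement follows because the moves and the criterion are defined from the table alone.
\end{proof}

\begin{corollary}[The table determines the causal order]
\label{cor-order}
Consider two proper conjunctive games, for instance two spacetime games with perfect information, in each of which
\begin{enumerate}
\item[(i)] no information set has a parent with the same owner, and
\item[(ii)] distinct information sets of one player have distinct contingency conditions.
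\end{enumerate}
Every isomorphism of their reduced strategic forms induces a bijection of their information sets. This bijection preserves the owners, the numbers of actions, the causal order, and the domain of each complete history.
\end{corollary}

\begin{proof}
By (i), the ancestors of $x$ that belong to its owner, and the constraints on them, all come from edges into foreign ancestors of $x$. Thus $\kappa_x$ is determined by its foreign part, and hence by $D(x)$. By (ii), $x\mapsto D(x)$ is then a bijection from the information sets of a player to the sets $\Delta_m$ that occur in her moves. This gives the bijection between the two games.

Each cluster is a singleton, so $\dom z$ can be read from $\hat z$. For a move $m$ with $\Delta_m=D(x)$ and $a\in U_m$, the assignment $a[\Delta_m]$ extends $a[\Delta_m]^+$ by the action at $x$ only. Hence $m$ has $|\chi(x)|$ actions. Finally, an information set and its parents occur together in some complete history. By (i), the causal order is therefore the transitive closure of the precedence relations of Theorem~\ref{thm-cones}.
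\end{proof}

\begin{remark}
Alternating games always satisfy (i). For an alternating game with unique causal bridges, the other hypotheses say the following:
\begin{itemize}
\item no measurement lies in every context of its parent node;
\item no two measurements with the same parent lie in exactly the same contexts;
\item no two of Bob's nodes require the same set of outcomes in their entire past.
\end{itemize}
Among such games, the table determines the measurements, their numbers of outcomes and their causal order. It also determines the natural cover of \cite{Fourny2024}, which consists of the maximal sets of measurements that occur together in a complete history.
\end{remark}

\section{Discussion}

We illustrate the reconstruction and examine the role of its hypotheses.

\subsection{The table of the Bell experiment}

In the Bell game with a single observer \cite[Figure 7]{Fourny2024}, Bob picks one of the contexts $XW$, $XZ$, $YW$, $YZ$, and Alfred has 16 strategies. For $\Delta=\{XW,XZ\}$, the relation $\sim_\Delta$ has two classes, given by the value of $X$. For every larger set it has one class. This is a move, and $Y$, $W$ and $Z$ are found in the same way.

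A single context gives no move, because what it reveals is already revealed by the two neighboring pairs of contexts. The four measurements thus appear in the pattern of equal entries of a $4\times16$ table. Theorem~\ref{thm-cones} places each of them after Bob's choice.

\subsection{What the table forgets}

None of the hypotheses of Corollary~\ref{cor-order} can be dropped. Without properness, a move made after an unobserved move has the same table as two simultaneous moves. Without (ii), two binary root nodes of one player have the same table as one node with four actions.

For (i), let Alfred and Bob own binary roots $u$ and $v$, respectively, and let $v=0$ activate a second binary node $w$ of Alfred. Replace $w$ with two nodes $w_0$ and $w_1$, where $w_k$ requires both $v=0$ and $u=k$. The reduced strategic form is unchanged. However, Alfred's two decisions are causally unrelated in the first game and causally ordered in the second.

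\subsection{Where the order comes from}

Call a two-player table \emph{sequential} if it is constant, or if the strategies of one player can be split into at least two parts whose subtables are sequential and have pairwise disjoint sets of outcomes. This is decomposability in the sense of Kushilevitz \cite{Kushilevitz1992}. It says that the outcome can be found by successive announcements, each of which can afterwards be read from the outcome. Rectangularity does not imply it, as the familiar pinwheel shows:
\[
\begin{pmatrix}1&1&2\\4&5&2\\4&3&3\end{pmatrix}.
\]

Gluing for two singletons $\{b\}$ and $\{b'\}$ says that the relations $\sim_b$ and $\sim_{b'}$ commute under composition. This fragment of the axiom, for nature alone, already excludes the pinwheel and all other non-sequential rectangular tables.

\begin{theorem}
\label{thm-sequential}
A rectangular two-player table in which Alfred's relations $\sim_b$ commute pairwise is sequential.
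\end{theorem}

\begin{proof}
Let $S_A$ and $S_B$ be the strategy sets of Alfred and Bob. We use induction on the size of the table. Call an equivalence relation \emph{total} if it has one class. If $\sim_{S_B}$ on $S_A$, or $\sim_{S_A}$ on $S_B$, is not total, we split along its classes. The subtables have disjoint sets of outcomes and inherit both hypotheses. It thus suffices to show that $g$ is constant when both relations are total.

Let $\sim_\emptyset$ be equality. By commutation, $[a]_{\Delta\cup\{b\}}$ is the union of the classes of $\sim_\Delta$ that meet $[a]_{\{b\}}$. If $g(a,b)=g(a,b')$, rectangularity gives $[a]_{\{b\}}=[a]_{\{b'\}}$. Hence, for every $\Delta$,
\begin{equation}
\label{eq-total}
\sim_{\Delta\cup\{b\}}\text{ is total}\iff{}\sim_{\Delta\cup\{b'\}}\text{ is total}.
\end{equation}
Since $\sim_{S_A}$ is total, \eqref{eq-total} holds for all $b,b'\in S_B$.

Choose a minimal non-empty $\Delta$ such that $\sim_\Delta$ is total. If it had two elements $b\neq b'$, then \eqref{eq-total} applied to $\Delta\setminus\{b\}$ would contradict minimality. Some $\sim_b$ is therefore total, and by \eqref{eq-total} all of them are. Thus $g$ does not depend on Alfred's strategy. As $\sim_{S_A}$ is total, $g$ is constant.
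\end{proof}

Commutation does not suffice for Theorem~\ref{thm-main}. Let Alfred choose two bits $u$ and $v$, let Bob ask for one of $u$, $v$ and $u\oplus v$, and let the outcome be the question together with its answer. This table is rectangular and its relations commute, but the answers $0$, $0$ and $1$ cannot be glued.

\subsection{Three players}

\begin{theorem}
\label{thm-three}
There is a reduced rectangular three-player table with the gluing property that is not the reduced strategic form of any spacetime game.
\end{theorem}

\begin{proof}
Give each player the strategies $0$ and $1$, and take as outcomes the five boxes
\[
000,\qquad 111,\qquad 01{*},\qquad {*}01,\qquad 1{*}0,
\]
which partition $\{0,1\}^3$. This table is reduced and rectangular. Each $\sim_\Delta$ is either equality or total. If $\sim_\Delta$ and $\sim_{\Delta'}$ are both equality, then so is $\sim_{\Delta\cup\Delta'}$. The gluing property follows.

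A spacetime game with more than one outcome has an information set that is activated by the empty history. Its action is part of every outcome, so $\sim_{S_{-i}}$ is not total for its owner $i$. In our table, however, each coordinate is free in one of the boxes, so $\sim_{S_{-i}}$ is total for every $i$.
\end{proof}

The partition itself is well known. It underlies Berry's stable but non-sequential function \cite{Berry1978} and the three-party classical process without causal order in \cite{Baumeler2016}. Here it shows that the sheaf property of each player does not exclude indefinite causal order among three players.

\subsection{Perfect recall}

The table also tells whether an ordinary game tree with perfect recall could have produced it.

\begin{corollary}
A reduced two-player table is the reduced strategic form of a game tree with perfect recall and without chance moves if and only if it is rectangular, has the gluing property, and satisfies the following condition: for each player and each profile $(a,b)$, the classes $[a]_\Delta$ with $b\in\Delta$ form a chain under inclusion.
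\end{corollary}

\begin{proof}
In such a tree, if $b\in\Delta$, then (R2) shows that $a[\Delta]$ is an initial segment of the player's decisions in $z(a,b)$. Necessity follows from Lemmas~\ref{lem-classes} and~\ref{lem-necessary}.

Conversely, let $m\neq m'$ be moves of the same player in some $\hat z$. By the chain condition and Lemma~\ref{lem-maximal}, the sets $\Delta_m$ and $\Delta_{m'}$ are nested. They are distinct, since $U_m$ and $U_{m'}$ intersect. Thus $m\in\dom\tau(m')$ or $m'\in\dom\tau(m)$.

Unfold $\G(g)$ into a tree by playing one activated and unassigned move at each incomplete history, with one information set for each move. This preserves the strategic form. At any node of $m$, the earlier decisions of its owner are exactly those in $\tau(m)$, in order of decreasing $\Delta_{m'}$. The tree therefore has perfect recall.
\end{proof}

In the Bell table, the chain condition fails at the context $XW$, because the classes given by the value of $X$ and by the value of $W$ are incomparable.

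\section{Related work}

The reduced strategic form of a spacetime game with perfect information was constructed in \cite{Fourny2020}. Its link with the sheaf property is discussed in \cite[Section 4.2]{Fourny2024}, where the measurements are given in advance. Lemma~\ref{lem-necessary} is a version of that observation that refers only to the table, and Theorem~\ref{thm-main} is its converse for two players.

Thompson \cite{Thompson1952} and Elmes and Reny \cite{Elmes1994} describe the transformations of trees that preserve the reduced normal form. They allow outcomes to be duplicated, in which case every table comes from a game with simultaneous moves. Dalkey \cite{Dalkey1953} treats changes of the information sets on a fixed tree, and Bonanno \cite{Bonanno1992} treats the interchange of moves. The coalesced form draws on the operations of inflation and coalescing from this literature. Causal recall is modeled on the A-loss condition of Kaneko and Kline \cite{Kaneko1995}.

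The closest results are those of Gurvich and of Battigalli, Leonetti and Maccheroni. Gurvich \cite{Gurvich1982,Gurvich2009} characterizes the tables of trees with perfect information as the tight rectangular ones, and recovers the tree. Battigalli, Leonetti and Maccheroni \cite{Battigalli2020} show that two extensive structures with perfect recall have the same table if and only if they are related by interchanging and coalescing moves. Theorems~\ref{thm-main} and~\ref{thm-coalesced} allow imperfect information together with spacelike-separated decisions of one player, as contextuality requires. Our moves are related to the normal form information sets of Mailath, Samuelson and Swinkels \cite{Mailath1993}, who also study when such structures can be represented in one tree \cite{Mailath1994}.

The relation $\sim_\Delta$ is a common knowledge partition in the sense of Aumann \cite{Aumann1976}. The gluing property is the Chinese remainder condition of universal algebra. Its connection with sheaf representations is classical \cite{Wolf1974,Gehrke2018}, and Lemma~\ref{lem-moves} is an elementary finite instance of that idea. The new step is Lemma~\ref{lem-deadlock}, which fits the representations of the two players into one causal structure. The criterion of Theorem~\ref{thm-cones} is in the spirit of Lewis's counterfactual account of causation \cite{Lewis1973}.

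Oreshkov, Costa and Brukner \cite{Oreshkov2012} showed that classical processes with two parties are causally separable, and this fails for three parties \cite{Baumeler2016}. In that setting, the laboratories and their inputs and outputs are given. Theorems~\ref{thm-main} and~\ref{thm-three} exhibit the same threshold when each player may act many times and the decisions themselves have to be found.

\section{Conclusion and future work}

For two players, a spacetime description with causal recall exists exactly when the table of counterfactual outcomes is rectangular and has the gluing property. For any number of players with causal recall, the table carries the same information as the coalesced form. Under the hypotheses of Corollary~\ref{cor-order}, it also determines the causal order.

Two questions remain open. We have not characterized the tables of games with causal recall for three or more players, where Theorem~\ref{thm-three} shows that a further condition is needed. We have also not determined which tables admit a realization with perfect information. The game $\G(g)$ has imperfect information in general, and several nodes of one information set may be active together. An answer to the second question would express the distinction between locality and general non-contextuality in \cite{Fourny2024} as a property of the table.

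\end{document}
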